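# Convergence and failure of the iterative estimator of meta-elliptical copula generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derumigny and Fermanian proposed a fixed-point algorithm, MECIP, for the generator of a meta-elliptical copula, and left its convergence open. We show that the answer involves two thresholds. For light-tailed generators, an explicit function of the correlation matrix alone decides whether the truth attracts the population recursion. In dimension two, the critical correlation is about $0.381$. Below it, from any start in the basin of attraction, the rank-based algorithm reaches the parametric rate up to a factor $n^\varepsilon$. Above it, the recursion fails from every start whose tails are appreciably heavier than the true ones. The second threshold is the tail index two. Finally, one additional linear step makes the recursion converge for every correlation matrix, whenever the truth and the start have finite variance. It leads to a strict contraction whose fixed point is a consistent estimator.

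## 1. Introduction

Fix $d\ge2$ and a positive definite correlation matrix $\Sigma$, and write $|z|_\Sigma=(z^\top\Sigma^{-1}z)^{1/2}$. A random vector $X$ is elliptical with generator $g$ if its density is $|\Sigma|^{-1/2}g(|x|_\Sigma^2)$. Then $X=R\,\Sigma^{1/2}V$, where $V$ is uniform on the unit sphere and independent of the radius $R=|X|_\Sigma$ [4].

The components of $X$ share a cdf $F$, a density $f$ and a continuous quantile function $Q$. We set $\bar F(x)=P(|X_1|>x)$ and apply scalar functions to vectors componentwise. The law of $U=F(X)$ is the meta-elliptical copula with parameters $(\Sigma,g)$ [7].

Any one of $g$, $Q$ and the law of $R$ determines the other two, and rescaling $R$ leaves the copula unchanged. The target is therefore $Q$ up to scale. Whenever $ER^2<\infty$, we choose the scale so that $EX_1^2=1$.

Let $B$ be a copy of $V_1$, independent of everything else, and put
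$$b_\theta=E|B|^\theta=\frac{\Gamma(d/2)\,\Gamma((\theta+1)/2)}{\sqrt\pi\,\Gamma((d+\theta)/2)},\qquad \gamma_j=(\Sigma^{-1})_{jj}\ge1 .$$
Note that $b_2=1/d$. Rotation invariance of $V$ and the Cauchy–Schwarz inequality give
$$(X_j,R)\overset d=(RB,R),\qquad E[X\mid X_j,R]=X_j\Sigma e_j,\qquad |z_j|\le|z|_\Sigma. \tag{1}$$

Genest et al. [8] pointed out the lack of a rigorous method for estimating $g$ when the margins are unknown. Derumigny and Fermanian [5] gave identifiability conditions and introduced MECIP, which is distributed in the R package `ElliptCopulas`. One step of MECIP transforms the ranks by the current quantile function, computes the radii of the resulting vectors, and passes them to Liebscher's estimator [12]. The new generator is then rescaled. With infinitely many observations, and apart from the rescaling, this step is
$$\Phi q=\text{the quantile function of }\ |q(U)|_\Sigma\,B. \tag{2}$$

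Clearly $\Phi Q=Q$. Whether the iterates approach $Q$, and whether the algorithm is consistent and at what rate, are left open in [5, Sections 3.3 and 5]. Later work has treated the tuning of Liebscher's estimator for observed elliptical samples [14] and a Bayesian spline estimator of the copula generator [11]. We know of no convergence or divergence theorem for MECIP.

We obtain the following answers.

* **A critical correlation.** For light-tailed generators, everything depends on
$$\mu_\Sigma(\theta)=b_\theta\sum_{j=1}^d\gamma_j^{\theta/2}. \tag{3}$$
If $\mu_\Sigma$ goes below one, $Q$ is geometrically attracting. If it stays above one, the recursion fails from starts arbitrarily close to $Q$ (Theorem 3). In the first case the sample algorithm is nearly $\sqrt n$-consistent (Theorem 4).
* **A critical tail index.** When $\Sigma=I_d$, every finite-variance start succeeds if $ER^2<\infty$. None succeeds if the tail index of $R$ is below two (Theorems 1 and 2).
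* **A correction.** One linear step removes the restriction on $\Sigma$ and gives global convergence, with no regularity assumption on $g$ (Theorems 1 and 5).

For the independence copula, (2) is a smoothing transform [1, 6], and for $d=2$ it is the collision operator of Kac's model [10]. In that setting $\mu_{I_d}$ is classical, and the use of quadratic transport goes back to Tanaka [15]. We borrow both ideas. That theory relies on independent inputs, which are available here only for the Gaussian generator with $\Sigma=I_d$. We also use the weighted norms of Hairer and Mattingly [9] and Browder's anchoring argument [3].

Section 2 studies the population recursion and Section 3 the estimators. The local estimates are proved in the appendices.

## 2. Convergence of the population recursion

All functions $p,q$ on $(0,1)$ below satisfy $q(1-u)=-q(u)$, and $L^\theta$ denotes the corresponding subspace of $L^\theta(0,1)$. Let $\mathcal Q$ be the set of such functions that are nondecreasing and nonzero, and let $\mathcal Q_\theta=\mathcal Q\cap L^\theta$. On $\mathcal Q_\theta$, the $L^\theta$ distance is the Wasserstein distance $W_\theta$, because the monotone coupling is optimal on the line. Write $\bar q=q/\|q\|_2$. The letter $C$ denotes constants that may change from line to line.

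Since $\Phi(cq)=c\,\Phi q$ for $c>0$, rescaling does not affect the shape of the iterates. We say that the recursion **succeeds** from $q_0\in\mathcal Q$ if there are $c_N>0$ such that $p_N:=c_N\Phi^Nq_0\to Q$ pointwise. Otherwise it **fails**. Failure thus means that no normalization makes the fitted elliptical laws converge weakly to the true one.

**Lemma 1.** *(a) For $\theta>0$ we have $\int|\Phi q|^\theta\ge b_\theta\int|q|^\theta$. For $\theta\ge1$,*
$$\|\Phi p-\Phi q\|_\theta^\theta\le b_\theta\,E|(p-q)(U)|_\Sigma^\theta, \tag{4}$$
*and, for fixed $g$, the map $(\Sigma,q)\mapsto\Phi q$ is continuous in $L^\theta$.*

*(b) If the recursion succeeds, then $p_{N+1}=s_N\Phi p_N$ with $s_N\to1$. If moreover $R$ is unbounded, $T_N:=p_N\circ F$ tends to the identity uniformly on compact sets.*

**Proof.** The lower bound follows from (1). For (4), use the same $(U,B)$ in both laws. Continuity in $\Sigma$ holds for bounded continuous $q$ by dominated convergence. It extends to $L^\theta$ by (4), since the margins of $U$ are uniform.

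In (b), $p_N(U)\to X$ a.s., so $\Phi p_N\to Q$ pointwise and $s_N=p_{N+1}(3/4)/\Phi p_N(3/4)\to1$. The last claim follows from monotonicity. ∎

### 2.1. Global convergence after a linear correction

Define a self-adjoint operator $A$ on $L^2$ by
$$\langle p,Aq\rangle=d^{-1}E\big[p(U)^\top\Sigma^{-1}q(U)\big].$$
It depends only on the copula, and its spectrum lies in $[1/\lambda_{\max}(\Sigma),1/\lambda_{\min}(\Sigma)]$. The corrected step is
$$\Psi=\Phi\circ A^{-1/2}.$$
When $\Sigma=I_d$, $A$ is the identity and $\Psi=\Phi$.

**Theorem 1.** *Let $\Sigma$ be arbitrary and $ER^2<\infty$. The map $\Psi$ is nonexpansive on $L^2$, and its fixed points are exactly the functions $cQ$, $c\ge0$. For every $q_0\in\mathcal Q_2$, the iterates $\Psi^Nq_0$ converge pointwise to $cQ$ for some $c\ge\langle q_0,Q\rangle>0$.*

In particular, the original recursion succeeds from every $q_0\in\mathcal Q_2$ when $\Sigma=I_d$. The generator may vanish at zero, be discontinuous, or have gaps in its support.

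**Proof of Theorem 1.** Since $b_2=1/d$, (4) gives $\|\Phi p-\Phi p'\|_2\le\|A^{1/2}(p-p')\|_2$, with equality if $p'=0$. So $\Psi$ is nonexpansive and preserves the norm.

By (1), $E[(\Sigma^{-1}X)_j\mid X_j]=X_j$. Hence $AQ=Q$ and $\Psi(cQ)=cQ$ for $c\ge0$. For any $p\in L^2$, optimality of the monotone coupling and then Cauchy–Schwarz give
$$\langle\Phi p,Q\rangle\ \ge\ E\big[|p(U)|_\Sigma B\cdot RB\big]\ \ge\ d^{-1}E\big[p(U)^\top\Sigma^{-1}X\big]=\langle p,Q\rangle. \tag{5}$$

Suppose both inequalities are equalities. The quadratic optimal coupling on the line is unique and $RB$ has no atoms. Therefore $|p(U)|_\Sigma/R=k(RB)$ a.s., where $k(x)=\Phi p(F(x))/x$. Now $B$ is independent of $U$ and has a positive density on $(-1,1)$. Thus $k$ is a.e. constant on $(-r,r)$ for almost every value $r$ of $R$. These intervals are nested, so $|p(U)|_\Sigma=cR$ for a single constant $c\geq 0$. Equality in Cauchy–Schwarz then gives $p(U)=cX$, that is, $p=cQ$.

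Applying this to $p=A^{-1/2}q$, we see that $\mathcal E(q):=\langle\Psi q-q,Q\rangle$ is nonnegative and vanishes only on $\{cQ:c\ge0\}$. This identifies the fixed points.

Moreover, $\langle\Phi p,Q\rangle$ is the supremum of $E[|p(U)|_\Sigma|B||Z|]$ over all couplings of $(U,B)$ with a variable $Z\sim F$. Hence $\mathcal E$ is convex. Being continuous, it is weakly lower semicontinuous.

Let $q_N=\Psi^Nq_0$. The numbers $\langle q_N,Q\rangle$ have increments $\mathcal E(q_N)$ and are bounded by $\|q_0\|_2$. They increase to some $c$, and $\mathcal E(q_N)\to0$. Every weak limit point of $(q_N)$ is a zero of $\mathcal E$, so it equals $cQ$. Finally, monotone functions that converge weakly to a continuous function converge pointwise, as one sees by averaging over short intervals. ∎

### 2.2. Heavy-tailed generators

**Theorem 2.** *Assume that $P(R>r)$ is regularly varying with index $-\alpha$, where $0<\alpha<2$. There is a neighborhood of $I_d$, depending only on $\alpha$ and $d$, such that for every $\Sigma$ in it the recursion (2) fails from every $q_0\in\mathcal Q_2$.*

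**Example 1.** Take the Student copula with $\Sigma=I_d$ and $\nu$ degrees of freedom, and the Gaussian initialization of [5]. The recursion succeeds if $\nu>2$ and fails if $\nu<2$. In particular, it fails for the Cauchy copula.

**Proof of Theorem 2.** Set $\sigma=2\alpha/(\alpha+2)\in(\alpha/2,1)$ and $|v|_{(r)}=(\sum_j|v_j|^r)^{1/r}$. Define
$$\xi=\big(\lambda_{\min}(\Sigma)^{-1/2}|B|\big)^{1/\sigma}\,|\Sigma^{1/2}V|_{(2\sigma)} .$$
Hölder's inequality gives $|V|_{(2\sigma)}^2\le|V|_{(2)}|V|_{(\alpha)}=|V|_{(\alpha)}$. So for $\Sigma=I_d$, by Cauchy–Schwarz,
$$E\xi^\alpha\le b_{(\alpha+2)/2}\,(d\,b_\alpha)^{1/2}<(b_\alpha b_2)^{1/2}(d\,b_\alpha)^{1/2}=b_\alpha .$$
The strict inequality $E\xi^\alpha<b_\alpha$ persists for $\Sigma$ near $I_d$. Fix such a $\Sigma$.

Breiman's lemma [2] states that $P(RY>x)\sim EY^\alpha\,P(R>x)$ when $Y\ge0$ is bounded and independent of $R$. Applying it to $\xi$ and to $|B|$, we find $k<1$ with $P(R\xi>kx)<\bar F(x)$ for large $x$.

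Let $S(x)=\max(1,x)^\sigma$. If $q\in\mathcal Q$ and $q\circ F\le KS$ on $[0,\infty)$, then $|q(U)|_\Sigma|B|\le K\{C+(R\xi)^\sigma\}$. Consequently there are $k'<1$ and $M\ge1$, independent of $q$ and $K$, such that
$$q\circ F\le KS\quad\Longrightarrow\quad \Phi q(F(x))\le k'KS(x)\quad\text{for all }x\ge M. \tag{6}$$

If $q_0\in\mathcal Q_2$, Markov's inequality gives $q_0(F(x))\le C\bar F(x)^{-1/2}\le CS(x)$. By (6) and monotonicity, each iterate is bounded by some multiple of $S$.

Suppose the recursion succeeds. Choose $N_0$ such that $s_Nk'\le1$ and $T_N(M)\le2M$ for $N\ge N_0$. Choose $K\ge2M$ with $T_{N_0}\le KS$. By induction $T_N\le KS$ for all $N\ge N_0$: use (6) on $[M,\infty)$ and the bound $2M$ on $[0,M]$. In the limit $x\le Kx^\sigma$ for all $x\ge1$, which is false. ∎

### 2.3. Light-tailed generators and the critical correlation

**Condition 1.** The generator $g$ is bounded, and positive for large arguments. For every $\ell>0$, the map $t\mapsto t^\ell g(t)$ is eventually nonincreasing.

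This covers every nonnegative generator $P(t)\exp(-\lambda t^s)$ with $P$ a polynomial and $\lambda,s>0$. We measure errors by
$$D_\theta(p,q)=\int_0^1|p-q|\,(1+|p|+|q|)^{\theta-1}\,du,$$
which dominates both $W_1$ and $W_\theta^\theta$. On $\mathcal Q_\theta$, it has the same convergent sequences as $L^\theta$.

**Theorem 3.** *Fix a generator that satisfies Condition 1.*

*(a) Let $\theta>2$ and $\mathcal S_\theta=\{\Sigma:\mu_\Sigma(\theta)<1\}$. The couples $(\Sigma,q_0)$ for which the recursion succeeds form an open subset of $\mathcal S_\theta\times\mathcal Q_\theta$. This subset contains $\mathcal S_\theta\times\{Q\}$ and $\{I_d\}\times\mathcal Q_\theta$. For each couple in it, $D_\theta(\overline{\Phi^Nq_0},Q)\le C\kappa^N$ for some $C$ and $\kappa<1$.*

*(b) Suppose that $\mu_\Sigma(\theta)>1$ for all $\theta\ge0$. Then the recursion fails from every $q_0\in\mathcal Q$ such that*
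$$\limsup_{u\to1}\ q_0(u)/Q(u)^{1+\varepsilon}=\infty\quad\text{for some }\varepsilon>0. \tag{7}$$

Starts that satisfy (7) are dense in every $\mathcal Q_\theta$. Since $\mu_\Sigma\ge1$ on $[0,2]$, the theorem decides whether $Q$ is locally attracting in some Wasserstein space for every $\Sigma$, except when $\inf\mu_\Sigma=1$. Part (a) also shows that any given start with more than two moments succeeds for all $\Sigma$ close enough to $I_d$.

Formula (3) has a simple meaning. An isolated large value $z$ in coordinate $j$ produces a radius close to $\sqrt{\gamma_j}|z|$, which is then multiplied by $B$. So one step multiplies the $\theta$-th moment carried by such values by $\mu_\Sigma(\theta)$.

**Example 2.** For $d=2$ and correlation $\rho$, we have $\mu_\Sigma(\theta)=2b_\theta(1-\rho^2)^{-\theta/2}$. Part (a) applies for some $\theta$ if $|\rho|<\rho_c$, and part (b) applies if $|\rho|>\rho_c$, where
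$$\rho_c^2=1-\min_{\theta>0}\Big(\frac{2\,\Gamma((\theta+1)/2)}{\sqrt\pi\,\Gamma(1+\theta/2)}\Big)^{2/\theta},\qquad \rho_c\approx0.381 .$$
One of the test generators of [5] is $g(t)\propto t^2e^{-t^2}$. For it, the Gaussian quantile function is of order $Q^2$ near one. The Gaussian initialization therefore fails as soon as $|\rho|>\rho_c$.

**Example 3.** Most simulations in [5] set all correlations to $0.2$. Then $\mu_\Sigma(4)=3\gamma_1^2/(d+2)<1$ in every dimension, so these experiments lie on the stable side.

Part (a) rests on the next proposition, proved in Appendix B. For $\beta>0$, put
$$\omega(x)=x^2+\beta(|x|+|x|^\theta),\qquad D(p,q)=\int_0^1|\omega(p)-\omega(q)|\,du .$$
For $x\ne0$, $xy\ge0$ and $1\le\ell\le\theta$, we will often use
$$|y-x|\max(|x|,|y|)^{\ell-1}\ \le\ \big||y|^\ell-|x|^\ell\big|\ \le\ |x|^{\ell-\theta}\big||y|^\theta-|x|^\theta\big|. \tag{8}$$
By (8) and the mean value theorem, $D$ is a metric on $\mathcal Q_\theta$ that agrees with $D_\theta$ up to constant factors.

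**Proposition 1.** *Assume Condition 1 and $\mu_\Sigma(\theta)<1$. There are $\beta,r>0$ and $\kappa<1$ such that*
$$D(\overline{\Phi q},Q)\le\kappa\,D(q,Q)$$
*for all $q\in\mathcal Q_\theta$ with $\|q\|_2=1$ and $D(q,Q)\le r$. The same constants work in a neighborhood of $\Sigma$.*

**Proof of Theorem 3(a).** Suppose the recursion succeeds from $q_0\in\mathcal Q_\theta$. Let $m_N=\int\big||p_N|^\theta-|Q|^\theta\big|$, which is finite by (4).

Choose $\eta>0$ with $\mu_\Sigma(\theta)+\eta<1$, and let $M$ be given by Lemma 3 of Appendix A. Pass from $X$ to $T_N(X)$ by changing first the coordinates larger than $M$ in absolute value, and then the others. Lemma 3 controls the first change. The second is uniformly $o(1)$ by Lemma 1(b). Hence
$$\int\big||\Phi p_N|^\theta-|Q|^\theta\big|\le b_\theta E\big||T_N(X)|_\Sigma^\theta-R^\theta\big|\le(\mu_\Sigma(\theta)+\eta)m_N+o(1)(1+m_N).$$
As $s_N\to1$, the same bound holds for $m_{N+1}$. So $m_N\to0$, and $p_N\to Q$ in $L^\theta$ by (8).

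Success therefore implies $D(\overline{\Phi^Nq_0},Q)<r$ for some $N$. Conversely, by Proposition 1, this inequality implies geometric convergence and hence success. It is an open condition on $(\Sigma,q_0)$ by Lemma 1(a). The two inclusions follow from $\Phi Q=Q$ and from Theorem 1, since $\mu_{I_d}(\theta)=d\,b_\theta<1$. ∎

**Proof of Theorem 3(b).** Suppose the recursion succeeds. We first show that all moments of $p_N$ must stay bounded, and then that (7) makes one of them explode.

*Step 1: $\sup_N\int|p_N|^\nu<\infty$ for every $\nu>0$.*

Choose $s\in(0,1)$ and $\eta>0$ with $s^\theta\mu_\Sigma(\theta)\ge1+3\eta$ on $[0,\nu]$. Put $Y_j=s\sqrt{\gamma_j}|B|$. For $\delta>0$, define $\Lambda$ by $\Lambda=0$ on $[0,\infty)$ and $\Lambda'(y)=\nu\min(1,\delta|y|)$ for $y<0$. Let $\phi(z)=\exp\Lambda(\log z)$ and $\phi(0)=0$.

The function $\phi$ is nondecreasing, bounded by one, and proportional to $z^\nu$ near zero. It satisfies $\phi(tz)\le t^\nu\phi(z)$ for $t\ge1$. As $\Lambda'$ is $\nu\delta$-Lipschitz,
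$$\frac{\sum_jE\phi(Y_jz)}{\phi(z)}\ge\sum_jE\Big[Y_j^{\theta}e^{-\nu\delta(\log Y_j)^2/2}\Big],\qquad\theta=\Lambda'(\log z)\in[0,\nu].$$
When $\delta\to0$, the right side tends to $s^\theta\mu_\Sigma(\theta)$ uniformly in $\theta\in[0,\nu]$. Fix $\delta$ so that it is at least $1+2\eta$.

Let $z_{(2)}$ be the second largest of $|z_1|,\dots,|z_d|$. For all large $N$ and all $z\in\mathbb R^d$,
$$E\phi(s_N|z|_\Sigma|B|)\ge\sum_jE\phi(Y_j|z_j|)-C\phi(z_{(2)}). \tag{9}$$
Indeed, if $z_{(2)}$ is at most a small fixed multiple of the largest value $|z_j|$, then $s_N|z|_\Sigma\ge s\sqrt{\gamma_j}|z_j|$, and the other terms of the sum are $O(\phi(z_{(2)}))$. Otherwise all terms of the sum are $O(\phi(z_{(2)}))$.

For $H>0$, apply (9) to $z=T_N(X)/H$, and set $v_N=\int\phi(|p_N|/H)$. Lemma 2(a) of Appendix A gives numbers $\eta_M\to0$ such that
$$E\phi(z_{(2)})\le\phi(T_N(M)/H)+\eta_Mv_N .$$
Fix $M$ large. Since $T_N(M)\to M$, we obtain
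$$v_{N+1}\ge(1+\eta)v_N-CH^{-\nu}\qquad(N\ge N_1),$$
where $C$ and $N_1$ do not depend on $H$. As $v_N\le1$ for all $N$, this forces $v_N\le CH^{-\nu}/\eta$ for $N\ge N_1$. Letting $H\to\infty$, Fatou's lemma bounds $\int|p_N|^\nu$ uniformly in $N\ge N_1$. The earlier moments are finite by Lemma 1(a).

*Step 2: a heavier tail is amplified.*

Since $\mu_{I_d}(3)<1$, we have $\Sigma\ne I_d$, say $\rho=\Sigma_{12}\ne0$. Choose positive $\rho_1,\rho_2$ and $L>1$ such that
$$L\rho_1^{1+\varepsilon}\le\rho_2<|\rho|<\rho_1<1,\qquad L^{12}\le1+(|\rho|-\rho_2)^2 .$$
From $|z|_\Sigma^2\ge z_1^2+(z_2-\rho z_1)^2$, we get
$$|z_1|\ge y\ \text{ and }\ |z_2|\le\rho_2y\quad\Longrightarrow\quad|z|_\Sigma\ge L^6y. \tag{10}$$

Put $\pi_0=P(|B|>1/L)/2$, and define $x'>x$ by $\bar F(x')=\pi_0\bar F(x)$. Lemma 2(a,c) provides $M\ge1/\rho_1$ such that, for $x\ge M$,
$$(x'/x)^{1+\varepsilon}\le L,\qquad P(|X_1|>x,\ |X_2|\le\rho_1x)>\bar F(x)/2. \tag{11}$$

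By (1), $|T_N(X)|_\Sigma|B|\ge T_N(x)/L$ with probability greater than $\bar F(x')$. So $T_{N+1}(x')\ge s_NT_N(x)/L$. With (7) and (11), this shows that $\limsup_{x\to\infty}T_N(x)/x^{1+\varepsilon}=\infty$ for every $N$.

Choose $N_0$ such that $s_N\ge1/L$ and $T_N(M)\le2M$ for $N\ge N_0$. Set
$$w_N=\sup_{x\ge1}\ T_N(x)\,x^{-1-\varepsilon}\,\bar F(x)^{1/\nu},$$
with $\nu$ so large that $\pi_0^{1/\nu}\ge1/L$ and $w_{N_0}>2LM$. By Markov's inequality and Step 1, the sequence $(w_N)$ is bounded.

Suppose $N\ge N_0$ and $w_N>2LM$. Pick $x$ at which the expression defining $w_N$ is at least $w_N/L$. Necessarily $x>M$, and
$$T_N(\rho_1x)\le w_N(\rho_1x)^{1+\varepsilon}\bar F(x)^{-1/\nu}\le\rho_2T_N(x).$$
By (10) and (11), $s_N|T_N(X)|_\Sigma|B|\ge L^4T_N(x)$ with probability greater than $\bar F(x')$. Thus $T_{N+1}(x')\ge L^4T_N(x)$.

Evaluating the supremum at $x'$ loses one factor $L$ from $(x'/x)^{1+\varepsilon}$, one from $\pi_0^{1/\nu}$ and one from the choice of $x$. Hence $w_{N+1}\ge Lw_N$. By induction $w_N\to\infty$, a contradiction. ∎

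## 3. Inference of generators from ranks

We observe $n$ i.i.d. vectors with unknown continuous margins and the copula of $X$. Let $U_i$ be their unobserved uniform versions, and let $\hat U_i$ be the vectors of ranks divided by $n$. The estimator $\hat\Sigma$ based on Kendall's tau [5] satisfies $\hat\Sigma-\Sigma=O_P(n^{-1/2})$. We work on the event that it is positive definite.

Let $I$ be uniform on $\{1,\dots,n\}$ and $\xi$ standard Gaussian, independent of each other and of everything else. Laws that involve $I$ are taken conditionally on the data.

### 3.1. The rate of convergence of MECIP

An unbounded quantile function cannot be evaluated at one. As in [13], we clip the ranks, which amounts to replacing $q$ by $q^\tau(u)=q((u\vee\tau_n)\wedge(1-\tau_n))$. This is our only change to Algorithm 2 of [5].

Start from $\hat q_0=q_0$. Given $\hat q_N$, the radii are $r_i=|\hat q_N^\tau(\hat U_i)|_{\hat\Sigma}$. Liebscher's estimator, with parameter $a>0$, Gaussian kernel and bandwidth $h_n>0$, returns the generator of the radius
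$$R'=\zeta\big(|\zeta^{-1}(r_I)+h_n\xi|\big),\qquad\zeta(y)=\big((y+a)^{d/2}-a^{d/2}\big)^{1/d}.$$
Then $\hat q_{N+1}$ is the quantile function of $R'B$, rescaled as in [5] so that the marginal density at zero equals one.

**Theorem 4.** *Assume Condition 1 and $\mu_\Sigma(\theta)<1$, and let the population recursion succeed from $q_0\in\mathcal Q_\theta$. Let $h_n\to0$, $\tau_n\to0$ and $\tau_n\sqrt n\to\infty$. For every $\varepsilon>0$, there are $C$ and $\kappa'<1$ such that, with probability tending to one,*
$$D_\theta\big(\hat q_N/\|\hat q_N\|_2,\ Q\big)\le C\big(\kappa'^N+\tau_n^{1-\varepsilon}+h_n^{1/d}\big)\qquad\text{for all }N\ge0 .$$

The bound holds simultaneously in $N$, so no early stopping is needed. With $\tau_n=n^{-1/2}\log n$ and $h_n\le n^{-d/2}$, the error is $O_P(n^{-1/2+\varepsilon})$ after $O(\log n)$ steps and at all later ones.

**Proof of Theorem 4.** *Step 1: sampling error.* We claim that
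$$\epsilon_n:=\sup_p\ W_1\big(|p(\hat U_I)|_{\hat\Sigma},\ |p(U)|_\Sigma\big)=O_P(n^{-1/2}), \tag{12}$$
where $p$ ranges over nondecreasing functions bounded by one.

Replacing $\hat\Sigma$ by $\Sigma$ costs $O_P(n^{-1/2})$. Next, $u_n:=\max_{i,j}|\hat U_{ij}-U_{ij}|=O_P(n^{-1/2})$, and
$$\frac1n\sum_i|p(\hat U_{ij})-p(U_{ij})|\le\int\frac{\#\{i:|\hat U_{ij}-u|\le u_n\}}{n}\,dp(u)\le4u_n+\frac2n .$$
It remains to bound the empirical process of the $U_i$ over the functions $\phi(|p(\cdot)|_\Sigma)$, with $\phi$ 1-Lipschitz and $\phi(0)=0$. Bounded monotone functions have $L^2$ bracketing entropy $O(1/\delta)$ at scale $\delta$. Bounded Lipschitz functions on a compact interval have uniform entropy $O(1/\delta)$ [16, Theorems 2.7.5 and 2.7.1]. Our class therefore has bracketing entropy $O(1/\delta)$ and is Donsker. This proves (12).

*Step 2: one step of the algorithm.* The marginal density at zero of an elliptical law is a constant, depending only on $d$, times the mean inverse radius. This mean is finite for $R'$, because $\zeta^{-1}(R')$ has a bounded density. By Jensen's inequality, the normalization keeps $\|\hat q_N\|_2$ bounded away from zero. Also, $\zeta'(y)\le C(1+y^{1/d-1})$. Hence
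$$|R'-r_I|/\|\hat q_N\|_2\le C\big(|h_n\xi|+|h_n\xi|^{1/d}\big).$$

Let $q=\hat q_N/\|\hat q_N\|_2$, and let $q^+$ be the quantile function of $R'B/\|\hat q_N\|_2$. Put $E_n=(0,\tau_n)\cup(1-\tau_n,1)$ and $m=q(1-\tau_n)$. Then $|q^\tau|\le m$ and $2\tau_n\omega(m)\le\int_{E_n}\omega(q)$.

On a bounded interval, $y\mapsto\omega(myB)$ is $C\omega(m)$-Lipschitz. Applying (12) to $q^\tau/m$ and adding the smoothing error, we get
$$D(q^+,\Phi q^\tau)\le C\frac{\epsilon_n}{\tau_n}\int_{E_n}\omega(q)+Ch_n^{1/d}. \tag{13}$$
This holds uniformly as long as $\int\omega(q)$ and $\epsilon_n/\tau_n$ are bounded. Here $\epsilon_n/\tau_n=o_P(1)$.

By (13), Lemma 1(a) and induction, $\hat q_N/\|\hat q_N\|_2\to\overline{\Phi^Nq_0}$ in $L^\theta$, in probability, for every fixed $N$. Write $\delta_N=D(\hat q_N/\|\hat q_N\|_2,Q)$. By Theorem 3(a), there is a fixed $N_0$ such that $\delta_{N_0}\le r/2$ with probability tending to one.

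*Step 3: contraction.* Suppose $\delta_N\le r/2$, and let $t_n=\int_{E_n}\omega(Q)$. All moments of $Q$ are finite, so $t_n=O(\tau_n^{1-\varepsilon})$ by Hölder's inequality. Since $0\le\omega(q^\tau)\le\omega(q)$,
$$D(q^\tau,Q)\le\delta_N+t_n,\qquad\int_{E_n}\omega(q)\le\delta_N+t_n .$$
By (8),
$$0\le1-\|q^\tau\|_2^2\le\int_{E_n}q^2\le t_n+\beta^{-1}Q(1-\tau_n)^{2-\theta}\delta_N .$$
Consequently $D(\overline{q^\tau},Q)\le(1+o(1))\delta_N+Ct_n$.

The map $p\mapsto\bar p$ is $D$-Lipschitz wherever $\|p\|_2$ is bounded below and $\int\omega(p)$ is bounded above. Proposition 1 and (13) now give
$$\delta_{N+1}\le\big(\kappa+o(1)+C\epsilon_n/\tau_n\big)\delta_N+C(t_n+h_n^{1/d}).$$
With probability tending to one, and for all $N$ at once, the factor of $\delta_N$ is at most $\kappa'=(1+\kappa)/2$ and the right side is at most $r/2$. Iterating from $N_0$ proves the theorem. ∎

**Remark 1.** If $g$ is continuous, it can be recovered pointwise. Use the tuning given after Theorem 4, rescale to unit variance, and apply Liebscher's formula once more with bandwidth $h=n^{-1/5}$. By (12) and Theorem 4, the law of the radii is within $O_P(n^{-1/2+\varepsilon})$ of that of $R$ in $W_1$. The kernel is an $O(h^{-2})$-Lipschitz function of the radius. So the estimate converges to $g$ in probability, uniformly on compact subsets of $(0,\infty)$.

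### 3.2. A contraction for every correlation matrix

It was observed in [5] that a contraction property would guarantee convergence of the algorithm. We now build such a contraction from $\Psi$.

Take $m=\lceil n^{1/8}\rceil$, and discard fewer than $m$ observations so that $m$ divides $n$. Let $\Pi$ be the orthogonal projection of $L^2$ on the functions that are constant on each bin $((l-1)/m,l/m]$. On these step functions, define the matrix $A_n$ by
$$\langle p,A_np'\rangle=\frac1{nd}\sum_{i=1}^np(\hat U_i)^\top\hat\Sigma^{-1}p'(\hat U_i).$$
Each bin contains exactly $n/m$ ranks in each coordinate. The eigenvalues of $A_n$ therefore lie between the extreme eigenvalues of $\hat\Sigma^{-1}$.

> **Algorithm 1.** Fix $q_0\in\mathcal Q_2$ and $\eta_n=1/\log n$, with $n\geq 3$. From any $q\in L^2$, repeat:
> 1. Compute $p=A_n^{-1/2}\Pi q$ and the radii $r_i=|p(\hat U_i)|_{\hat\Sigma}$.
> 2. Let $\Psi_nq$ be the quantile function of $r_IB$.
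> 3. Replace $q$ by $(1-\eta_n)\Psi_nq+\eta_nq_0$.

**Theorem 5.** *The update of Algorithm 1 is a contraction of $L^2$ with ratio $1-\eta_n$, so the algorithm converges to its unique fixed point $q_n^*$. Let $\Sigma$ be arbitrary, and assume only that $ER^\theta<\infty$ for some $\theta>2$. With $c_0=\langle q_0,Q\rangle>0$, we have $\|q_n^*-c_0Q\|_2\to0$ in probability. The empirical law of the radii at the fixed point converges in probability, in $W_2$, to the law of $c_0R$.*

**Proof of Theorem 5.** As in (4),
$$\|\Psi_nq-\Psi_nq'\|_2^2\le\frac1{nd}\sum_i(r_i-r_i')^2\le\langle p-p',A_n(p-p')\rangle\le\|q-q'\|_2^2. \tag{14}$$
This proves the first assertion.

*Step 1: approximation of $\Psi$.* The frequencies of the $\hat U_i$ in bivariate rectangles are uniformly within $O_P(n^{-1/2})$ of their probabilities. Hence $A_n$ and $\Pi A\Pi$ differ by $O_P(m^2n^{-1/2})$ in operator norm on step functions.

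Extend $A_n$ by the identity on the orthogonal complement. Then $A_ny\to Ay$ in probability for every $y\in L^2$. By polynomial approximation on the spectra, $A_n^{-1/2}\Pi y\to A^{-1/2}y$. Since $AQ=Q$, with probability tending to one,
$$\|A_n^{-1/2}Q-Q\|_2\le C\|A_nQ-Q\|_2\le C\|Q-\Pi Q\|_2+O_P(m^2n^{-1/2}).$$
Moreover $\|Q-\Pi Q\|_2=O(m^{1/\theta-1/2})$. Indeed, Hölder's inequality handles the two extreme bins, and the oscillations of $Q$ over the other bins sum to $O(m^{1/\theta})$.

For fixed $p\in L^2$, the variables $|\Pi p(\hat U_I)|_\Sigma$ and $|\Pi p(U)|_\Sigma$ are bounded by $C\sqrt m$. Their Kolmogorov distance is $O_P(mn^{-1/2})$, because only that fraction of the observations changes cell when $\hat U_i$ is replaced by $U_i$. Their squared $W_2$ distance is thus $O_P(m^2n^{-1/2})$, and using $\hat\Sigma$ in the first variable does not change this bound.

Combining these estimates, the law of the radii computed from a fixed $y$ converges in $W_2$ to that of $|(A^{-1/2}y)(U)|_\Sigma$, at a polynomial rate if $y=Q$. In particular,
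$$\|\Psi_ny-\Psi y\|_2=o_P(1),\qquad\|\Psi_nQ-Q\|_2=o_P(\eta_n). \tag{15}$$

*Step 2: the fixed point.* We adapt Browder's argument [3]. Passing to a further subsequence of an arbitrary subsequence, we may assume that (15) holds almost surely for a countable dense set of $y$. By (14) it then holds for all $y$.

Nonexpansiveness gives $\langle(q_n^*-\Psi_nq_n^*)-(y-\Psi_ny),\,q_n^*-y\rangle\ge0$. By the fixed-point equation, this reads
$$\frac{\eta_n}{1-\eta_n}\langle q_0-q_n^*,\,q_n^*-y\rangle\ge\langle y-\Psi_ny,\,q_n^*-y\rangle. \tag{16}$$
Taking $y=c_0Q$ and using (15),
$$\|q_n^*-c_0Q\|_2^2\le\langle q_0-c_0Q,\,q_n^*-c_0Q\rangle+o(1)\|q_n^*-c_0Q\|_2. \tag{17}$$
So $(q_n^*)$ is bounded.

If $q^*$ is a weak limit point, (16) yields $\langle y-\Psi y,\,y-q^*\rangle\ge0$ for all $y$. Taking $y=q^*+tz$ with $z$ arbitrary and $t\downarrow0$ shows that $\Psi q^*=q^*$. By Theorem 1, $q^*$ is a multiple of $Q$. Since $q_0-c_0Q$ is orthogonal to $Q$, the right side of (17) tends to zero. The statement on the radii follows from (14) and Step 1. ∎

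## 4. Conclusion

For light-tailed generators, the stability of MECIP is decided by the diagonal of $\Sigma^{-1}$ through (3), and in the stable regime the algorithm is nearly $\sqrt n$-consistent. At $\Sigma=I_d$, the tail index two separates global convergence from failure. Inserting $A^{-1/2}$ gives global convergence for every $\Sigma$ under finite variance.

The negative results concern the population recursion, where $n\to\infty$ before $N\to\infty$. They do not describe the limit $N\to\infty$ at fixed $n$, nor the effect of the finite grid used in the software.

We have not settled the boundary cases $\inf\mu_\Sigma=1$ and $\alpha=2$, or whether the basin in Theorem 3(a) is all of $\mathcal Q_\theta$ when $\Sigma\ne I_d$. A rate for Algorithm 1 and a correction for infinite variance are not obtained either.

## Appendix A. Light-tailed elliptical vectors

Condition 1 is assumed in both appendices. Write $E_x$ for the expectation given $X_j=x$, and let $J$ be the index of the largest of $|X_1|,\dots,|X_d|$.

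Given $X_j=x$, we have $R^2=x^2+W^2$, where $W=|X-x\Sigma e_j|_\Sigma$ has density $c_d\,w^{d-2}g(x^2+w^2)/f(x)$ on $(0,\infty)$. In particular, the conditional law of $R$ depends on neither $j$ nor $\Sigma$.

**Lemma 2.** *Let $\ell\ge0$ and $\eta,M>0$.*

*(a) As $|x|\to\infty$, both $E_x[(R/|x|)^\ell;\,R>(1+\eta)|x|]$ and $E_x[(R/|x|)^\ell;\,J\ne j]$ tend to zero, locally uniformly in $\Sigma$.*

*(b) As $K\to\infty$, $\sup_{|x|\le M}E_x[(1+R)^\ell;\,R\notin[1/K,K]]\to0$. Also $|x|E_x[1/R]\to0$ as $x\to0$. The conditional laws of $R$ for $|x|\le M$ dominate a common nonzero measure.*

*(c) For $s>1$, $\bar F(sx)/\bar F(x)\to0$ as $x\to\infty$.*

**Proof.** (a) Substitute $w=|x|t$, and define $t_0>0$ by $1+t_0^2=(1+\eta)^2$. For any $k$ and large $|x|$, the function $(1+t^2)^kg(x^2(1+t^2))$ is nonincreasing in $t$. The first expectation is then at most
$$\int_{t_0}^\infty t^{d-2}(1+t^2)^{\ell/2-k}dt\ \Big/\int_0^{t_0}t^{d-2}(1+t^2)^{-k}dt,$$
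which tends to zero as $k\to\infty$. For $l\ne j$, we have $|X_l-x\Sigma_{lj}|\le W$ and $|\Sigma_{lj}|<1$. So $J\ne j$ implies $R>(1+\eta)|x|$ when $\eta$ is small.

(b) The generator is bounded and decays faster than any power, and $f$ is bounded above and away from zero on $[-M,M]$. This gives the first claim. The second follows from it, because $|x|/R\le1$. For the third, the conditional densities of $R$ are uniformly bounded below on $[K,K+1]$ when $K$ is large.

(c) The substitution in (a) shows that $x^{2k+1-d}f(x)$ is eventually nonincreasing. Hence $\bar F(sx)\le s^{d-2k}\bar F(x)$ for large $x$, and $k$ is arbitrary. ∎

For an odd nondecreasing function $T$ and a level $M$, put
$$\Delta(x)=T(x)-x,\qquad\Delta_t=\Delta\,\mathbf 1_{\{|x|>M\}},\qquad\Delta_b=\Delta-\Delta_t,$$
$$\mathcal I_\ell=E\Big[\big||T(X_1)|^\ell-|X_1|^\ell\big|;\ |X_1|>M\Big].$$

**Lemma 3.** *Let $\ell\ge1$ and $\eta>0$. If $M$ is large enough, then for every such $T$,*
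$$E\big||X+\Delta_t(X)|_\Sigma^\ell-R^\ell\big|\le\Big(\sum_j\gamma_j^{\ell/2}+\eta\Big)\mathcal I_\ell .$$
*The threshold for $M$ is locally uniform in $\Sigma$.*

**Proof.** We first change coordinate $J$. For $z$ with $z_j=1$, let
$$K_j(z)=\sup_{s\ge0,\ s\ne1}\frac{\big||z+(s-1)e_j|_\Sigma^\ell-|z|_\Sigma^\ell\big|}{|s^\ell-1|}.$$
The ratio extends to a continuous function of $(s,z,\Sigma)$ with $s\in[0,\infty]$. So $K_j$ is continuous, and $K_j(z)\le C|z|_\Sigma^{\ell-1}$ by (8).

We claim that $K_j(\Sigma e_j)\le\gamma_j^{\ell/2}$. At $z=\Sigma e_j$, the first norm in the numerator is $a(s)=\{s^2+(\gamma_j-1)(s-1)^2\}^{1/2}$.

* If $s>1$, then $s\le a(s)\le1+\sqrt{\gamma_j}(s-1)$. Comparing derivatives gives $\{1+\sqrt{\gamma_j}(s-1)\}^\ell-1\le\gamma_j^{\ell/2}(s^\ell-1)$.
* If $s<1$, then $a(s)^\ell-1\ge s^\ell-1$. By convexity, $a(s)^\ell-1\le(1-s)a(0)^\ell\le\gamma_j^{\ell/2}(1-s^\ell)$.

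This proves the claim. By Lemma 2(a), $\limsup_{|x|\to\infty}E_xK_j(X/x)\le\gamma_j^{\ell/2}$. The expected cost of changing coordinate $J$ is therefore at most $(\sum_j\gamma_j^{\ell/2}+o(1))\mathcal I_\ell$ as $M\to\infty$.

Changing the other coordinates costs at most
$$C\sum_jE\Big[|\Delta_t(X_j)|\Big(R^{\ell-1}+\sum_l|\Delta_t(X_l)|^{\ell-1}\Big);\ J\ne j\Big].$$
By (8) and Lemma 2(a), both $E[|\Delta_t(X_j)|R^{\ell-1};J\ne j]$ and $E[|\Delta_t(X_j)|^\ell;J\ne j]$ are $o(1)\mathcal I_\ell$. Since $E|\Delta_t(X_l)|^\ell\le\mathcal I_\ell$, Hölder's inequality shows that the whole cost is $o(1)\mathcal I_\ell$. ∎

## Appendix B. The local contraction

We first choose $\beta$, following the method of [9]. Put
$$v(x)=\tfrac12\big(|x|^{-1}+\theta|x|^{\theta-2}\big),\qquad v_*(r)=\tfrac d2\big(b_1r^{-1}+\theta b_\theta r^{\theta-2}\big),$$
so that $\omega'(x)=2x(1+\beta v(x))$.

**Lemma 4.** *Let $\theta>2$. There are $\beta>0$, $\kappa_1<1$ and $C$, not depending on $\Sigma$, with the following property. For every measurable $k$ with $|k|\le1+\beta v_*$, there is a number $c$, $|c|\le C$, such that*
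$$|E_xk(R)-c|\le\kappa_1(1+\beta v(x))\qquad(x\ne0).$$

**Proof.** Fix $d\,b_\theta<\lambda<\lambda'<1$. By Lemma 2(a,b), there is $K\ge1$ such that $E_xv_*(R)\le\lambda v(x)+K$ for all $x\ne0$. The set $S=\{v\le2(K+1)/(\lambda'-\lambda)\}$ is bounded. The conditional laws of $R$ for $x\in S$ therefore dominate a common measure of mass $\alpha_0\in(0,1)$. Take $\beta=\alpha_0/(2K)$.

If $x,y\in S$, cancelling the common part gives
$$|E_xk(R)-E_yk(R)|\le2-\alpha_0+\beta\lambda(v(x)+v(y)).$$
If one of them is outside $S$, the difference is at most
$$2+2\beta K+\beta\lambda(v(x)+v(y))\le2-2\beta+\beta\lambda'(v(x)+v(y)).$$
In both cases it is at most $\kappa_1(2+\beta v(x)+\beta v(y))$, with $\kappa_1=\max(1-\alpha_0/2,1-\beta,\lambda')$. The number $c=\inf_x\{E_xk(R)+\kappa_1(1+\beta v(x))\}$ then satisfies the required inequality. Taking $x=1$ in it bounds $|c|$. ∎

**Proof of Proposition 1.** The assumption $\mu_\Sigma(\theta)<1$ forces $\theta>2$. Take $\beta$ from Lemma 4. Let $T=q\circ F$, and split $\delta=D(q,Q)=\delta_b+\delta_t$ according to $|X_1|\le M$ or $|X_1|>M$.

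We fix a small $\eta$, then a large $M$, and then let $\delta\to0$. The constants that multiply $\eta$ below do not depend on $M$. All estimates are uniform in $q$ and locally uniform in $\Sigma$. Since $T$ is monotone and $\beta E|\Delta(X_1)|\le\delta$, the function $\Delta$ tends to zero uniformly on compact sets.

*Step 1: duality.* $D(\Phi q,Q)$ is the $W_1$ distance between the laws of $\omega(|T(X)|_\Sigma B)$ and $\omega(RB)$. By Kantorovich–Rubinstein duality,
$$D(\Phi q,Q)=\sup_\phi\,\big|EG(X+\Delta(X))-EG(X)\big|,\qquad G(z)=E\phi(|z|_\Sigma B),$$
over even, locally Lipschitz $\phi$ with $|\phi'|\le|\omega'|$. For $z\ne0$,
$$\nabla G(z)=\frac2d\,k(|z|_\Sigma)\,\Sigma^{-1}z,\qquad k(r)=\frac d{2r}E[B\phi'(rB)],\qquad|k|\le1+\beta v_* .$$
In particular $|\nabla G(z)|\le C(1+|z|_\Sigma)^{\theta-1}$. Because $B$ has a density and dilations are continuous in $L^1$, the functions $\nabla G$ are equicontinuous on compact subsets of $\mathbb R^d\setminus\{0\}$.

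*Step 2: the tails.* By (8), $\mathcal I_1+\mathcal I_2\le2M^{2-\theta}\mathcal I_\theta$ for $M\geq 1$, and $\beta\mathcal I_\theta\le\delta_t$. Between radii $r$ and $r'$, the increment of $G$ is at most $b_2|r^2-r'^2|+\beta b_1|r-r'|+\beta b_\theta|r^\theta-r'^\theta|$. Lemma 3 with $\ell=1,2,\theta$ shows that, for large $M$,
$$E|G(X+\Delta_t(X))-G(X)|\le(\mu_\Sigma(\theta)+\eta)\delta_t,\qquad E\Delta_t(X_1)^2\le\mathcal I_2\le\eta\delta_t. \tag{18}$$

*Step 3: linearization in the center.* We claim that
$$E\big[G(X+\Delta(X))-G(X+\Delta_t(X))\big]=E\big[\nabla G(X)^\top\Delta_b(X)\big]+o(\delta). \tag{19}$$
The remainder is at most $\sum_jE[|\Delta_b(X_j)|\,Z]$, where
$$Z=\int_0^1\big|\nabla G\big(X+\Delta_t(X)+s\Delta_b(X)\big)-\nabla G(X)\big|\,ds\le C\big(1+R+\max_l|\Delta(X_l)|\big)^{\theta-1}.$$
Lemma 2 gives $E_xR^{\theta-1}\le C(1+|x|)^{\theta-1}$. So the event $\{\max_l|\Delta(X_l)|>1\}$ contributes at most
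$$C\|\Delta_b\|_\infty\,E\big[(1+|X_1|+|T(X_1)|)^{\theta-1};\ |\Delta(X_1)|>1\big]\le C\|\Delta_b\|_\infty\,\delta=o(\delta).$$

On the complementary event, $Z\le C(1+R)^{\theta-1}$. Moreover $Z=o(1)$ uniformly on $\{1/K\le R\le K\}$ for each $K$. Conditioning on $X_j$ and using Lemma 2(b), this event contributes $o(1)E|\Delta_b(X_1)|=o(\delta)$. This proves (19).

*Step 4: the linear term.* By (1),
$$E\big[\nabla G(X)^\top\Delta_b(X)\big]=\int2x\,\Delta_b(x)\,E_xk(R)\,f(x)\,dx .$$
The normalization $ET(X_1)^2=EX_1^2$ and (18) give $|2E[X_1\Delta_b(X_1)]|\le\eta\delta+o(\delta)$. We may therefore subtract the constant $c$ of Lemma 4 from $E_xk(R)$, at a cost of $C\eta\delta+o(\delta)$. What remains is bounded by
$$\kappa_1E|\Delta_b(X_1)\,\omega'(X_1)|=\kappa_1\delta_b+o(\delta),$$
because $\omega'$ is uniformly continuous and at least $\beta$ on $(0,M+1]$. Together with (18) and (19), this yields
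$$D(\Phi q,Q)\le\big\{\max(\kappa_1,\mu_\Sigma(\theta))+C\eta+o(1)\big\}\,\delta .$$

*Step 5: rescaling.* By (1) and the normalization of $q$,
$$\|\Phi q\|_2^2-1=d^{-1}E|\Delta(X)|_\Sigma^2-E\Delta(X_1)^2 .$$
By (18), this is at most $C\eta\delta+o(\delta)$ in absolute value. A bound of the same form follows for $D(\overline{\Phi q},\Phi q)$. Choosing first $\eta$ and then $r$ small enough completes the proof. ∎
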